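# Computing Stationary Densities of Contractive Diffusions in Quasi-Polynomial Time: A Look-Ahead Technique without Detailed Balance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sample size needed by look-ahead density estimators can be exponential in the number $d$ of state variables. We remove this exponential dependence for diffusions with additive, full-rank Gaussian shocks. The drift must be smooth, Lipschitz and contractive with constants independent of $d$, and must have polynomially bounded second and third derivatives. Detailed balance, sparsity and weak interaction are not assumed. Our estimator has expected $L_1$ error at most $\epsilon$ and costs $\exp(O(\log^2(d/\epsilon)))$ operations per evaluation. The result extends to discrete time when the period length is a sufficiently small inverse power of $d/\epsilon$. Under a cryptographic hypothesis, it fails for periods of fixed length.

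*Keywords:* Stationary densities, simulation, curse of dimensionality
*JEL Classification Codes:* C15, C63

## 1 Introduction

This paper shows that the stationary density of a large nonlinear economy can be computed to any $L_1$ accuracy at far less than exponential cost. The economy must be smooth and contractive, be driven by additive Gaussian shocks of full rank, and evolve in continuous time or in very short periods.

Braun, Li and Stachurski (2009) recommend look-ahead estimation for models whose state spaces are too large for grids. They measure error in $L_1$, list likelihood evaluation among their motives, and stress that economic models seldom satisfy detailed balance. Their estimator converges at the parametric rate in every dimension. That rate hides a constant, however, and the required sample size is exponential in $d$ even for a linear model (example 2.2). Whether simulation can escape this cost remains to be settled.

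Theorem 2.1 shows that it can for the class in assumption 2.1 below. The estimator attains expected $L_1$ error $\epsilon$ with $\exp(C\log^2(d/\epsilon))$ operations per evaluation. The constant $C$ depends only on the model's regularity and stability constants. These need not be small, and every state variable may interact with every other. It follows that likelihoods for steady-state cross-sections can be evaluated accurately enough for Bayesian inference (corollary 3.1).

The density at $y$ is an integral over all histories that end at $y$. The conditional law of these histories need not be log-concave, so a local sampler might be trapped for an exponentially long time. Our main step, theorem 4.1, shows that this does not happen for typical endpoints. The proof uses the time invariance of the law of motion in place of detailed balance.

The restrictions matter. With periods of fixed length, an economy in the same class can encode a pseudorandom generator, and computing its density would break the generator (proposition 5.1). We do not treat deficient stochastic rank. Our constants are large, so the result concerns complexity and is not yet a practical method.

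The closest work is that of Braun, Li and Stachurski (2009), which builds on Henderson and Glynn (2001) and Stachurski and Martin (2008). Under detailed balance our densities are log-concave and known up to a constant, which can be computed in polynomial time (Dyer, Frieze and Kannan, 1991; Ge, Lee and Lu, 2020). Without it, the general algorithms of Braverman, Grigo and Rojas (2012) and Cohen et al. (2017) work with a partition or a list of states, whose size is exponential in $d$. Chen and Majda (2017) exploit conditionally Gaussian structure. We know of no earlier subexponential $L_1$ guarantee for the class studied here.

Several tools are borrowed. The outer loop is annealed importance sampling (Neal, 2001), with resampling as in Dau and Chopin (2022). Huang et al. (2025) also combine annealing with mixing estimates that hold only on average. Our score weight is of the type introduced by Bismut (1984). Lemma 7.1 is a version, on histories, of the decomposition of a drift into symmetric and skew parts (Ao, 2004), and its bound on the skew part is a sector condition in the sense of Varadhan (1995). Threshold saturation in coding theory (Kudekar, Richardson and Urbanke, 2011) suggested that time invariance might remove barriers.

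Section 2 defines the estimator and states the main theorem. Section 3 applies it to inference. Section 4 states the mixing theorem, and section 5 treats long periods. Section 6 concludes, and section 7 contains the proofs.

## 2 Computing Stationary Densities

The state takes values in $\mathbb R^d$ and obeys

$$X_{t+1}=m(X_t)+\sqrt h\,\xi_{t+1},\qquad m(x):=x+hb(x),\qquad (\xi_t)\overset{\text{IID}}{\sim}N(0,I).\tag{1}$$

Here $h$ is the length of a period. The continuous-time counterpart is

$$dX=b(X)\,du+dB.\tag{2}$$

Write $f_h^*$ and $f^*$ for the stationary densities of (1) and (2), and $q(x'\mid x)$ for the transition density of (1).

**Assumption 2.1.** The drift $b$ is infinitely differentiable, and for some $\kappa\ge2$:

1. $|b(0)|\le\kappa\sqrt d$, and $\|\nabla b\|\le\kappa$ in operator norm.
2. For some inner product whose norm satisfies $|x|\le|x|_*\le\kappa|x|$,
$$\langle b(x)-b(y),x-y\rangle_*\le-2|x-y|_*^2\qquad(x,y\in\mathbb R^d).$$
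3. All second and third partial derivatives of $b$ are bounded by $(2d)^\kappa$.

The number 2 in part 2 fixes the unit of time. Part 3 permits kinks that have been smoothed at an inverse polynomial scale. For small $h$, the map $m$ is a contraction of modulus $1-h$ in $|\cdot|_*$, so both stationary densities exist and are unique.

An *operation* is an elementary real computation, a uniform or normal draw, or an evaluation of $b$ or $\nabla b$. An estimator is a random function $\hat f\ge0$. Its cost is the number of operations needed to evaluate it at one point.

### 2.1 Two Examples

**Example 2.1.** Let $x=(z,k)$, where $z$ collects exogenous variables and the stocks $k$ adjust toward a target $\sigma(z)$:

$$b(z,k)=\big(-4z,\;4(\sigma(z)-k)\big).\tag{3}$$

Let $\sigma$ be any smooth map with Lipschitz constant $\lambda\ge1$ that meets the bounds on $b(0)$ and on higher derivatives. Then assumption 2.1 holds with $|x|_*^2=\lambda^2|z|^2+|k|^2$ and $\kappa$ of order $\lambda$. Detailed balance fails unless $\sigma$ is constant.

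**Example 2.2.** Observe (2) with $b(x)=-2x$ at a fixed interval. The coordinates are independent AR(1) processes with some coefficient $\varrho$ and stationary variance $\varsigma$. A look-ahead estimate based on $N$ states is a mixture of $N$ normal densities with variance $\varsigma(1-\varrho^2)$.

As $d\to\infty$, this mixture concentrates on a set of volume at most $N(2\pi e\varsigma(1-\varrho^2))^{d/2}e^{o(d)}$. With probability tending to one, $f^*\le(2\pi e\varsigma)^{-d/2}e^{o(d)}$. The $L_1$ error therefore tends to its maximum value 2 whenever $N\le(1-\varrho^2)^{-d/4}$.

### 2.2 The Estimator

Start (1) at $X_0\sim N(0,I)$. The *history* $W_t:=(X_0,\dots,X_t)$ has the explicit density

$$\pi_t(x_0,\dots,x_t)=\varphi(x_0)\prod_{r=1}^tq(x_r\mid x_{r-1}),$$

where $\varphi$ is the standard normal density. Write a history as $(w,x)$, with past $w$ and endpoint $x$. The density of $X_t$ is $f_t(x)=\int\pi_t(w,x)\,dw$.

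Let $b_\theta(x):=\theta b(x)-2(1-\theta)x$ for $\theta\in[0,1]$. Every $b_\theta$ satisfies assumption 2.1, and $b_0$ gives a linear Gaussian economy. A superscript $\theta$ refers to the economy with drift $b_\theta$. Set

$$L:=\log(1/h),\quad n:=\lceil L^3/h\rceil,\quad T:=\lceil e^{C_1L^2}\rceil,\quad\gamma:=1/200,\quad M:=\lceil h^{-12\gamma}\rceil,$$

where $C_1$ depends only on $\kappa$.

The estimator looks ahead from the evaluation point $y$ along a *route*. Draw $X_0,\xi_1,\dots,\xi_n$.

* On the first leg, run (1) for $n$ periods from $y$ with these shocks. Record the state every $\lceil h^{3\gamma-1}\rceil$ periods and at both ends, each time with $\theta=1$.
* On the second leg, lower $\theta$ from 1 to 0 in $\lceil h^{-2\gamma}\rceil$ equal steps. Record the state $X_n^\theta$ generated by the same $X_0$ and the same shocks.

This gives a list $(\theta_j,y_j)_{j=0}^J$ with $(\theta_0,y_0)=(1,y)$ and $\theta_J=0$.

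Two operations act on histories. A *move* consists of $T^4$ steps of the Metropolis-adjusted Langevin algorithm (Roberts and Tweedie, 1996). It has step size $T^{-3}$ and target $\pi_n^\theta(\cdot,x)$, and it holds the endpoint $x$ fixed. A *translation* by $v\in\mathbb R^d$ is

$$\mathsf T_v(x_0,\dots,x_n):=\big(x_r+(1-h)^{n-r}v\big)_{r=0}^n.$$

**Algorithm 1:** Annealed look-ahead estimate at $y$

> draw the route $(\theta_j,y_j)_{j=0}^J$
>
> set $\hat f\leftarrow f_n^0(y_J)$ and draw $W$ from the Gaussian law of histories ending at $y_J$
>
> **for** $j=J,\dots,1$ **do**
>
> > apply $M$ successive moves to $W$ with $\theta=\theta_j$, obtaining $W^1,\dots,W^M$
> >
> > set $v\leftarrow y_{j-1}-y_j$ and $\omega_i\leftarrow\pi_n^{\theta_{j-1}}(\mathsf T_vW^i)/\pi_n^{\theta_j}(W^i)$
> >
> > multiply $\hat f$ by $M^{-1}\sum_i\omega_i$
> >
> > choose $i$ with probability proportional to $\omega_i$ and set $W\leftarrow\mathsf T_vW^i$
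>
> **return** $\hat f(y):=\hat f$

### 2.3 Properties of the Estimator

**Theorem 2.1.** *Let assumption 2.1 hold. There are constants $C_0,C_1,C$, depending only on $\kappa$, such that the following holds for $h\le(2d)^{-C_0}$. Algorithm 1 costs at most $\exp(C\log^2(1/h))$ operations, satisfies $\mathbb E\hat f(y)=f_n(y)$ at every $y$, and has*

$$\mathbb E\|\hat f-f_h^*\|_{L_1}\le h^{1/200},\qquad\mathbb E\|\hat f-f^*\|_{L_1}\le h^{1/200}.$$

*In particular, for $\epsilon\le1/2$, the stationary density of (2) can be computed with expected $L_1$ error $\epsilon$ at cost $\exp(C\log^2(d/\epsilon))$.*

Suppose $Y\sim f^*$ is independent of the algorithm. Markov's inequality then gives $|\hat f(Y)/f^*(Y)-1|\le\sqrt\epsilon$ with probability at least $1-\sqrt\epsilon$. Thus $\log f^*(Y)$ is recovered up to a small absolute error, however large $d$ is.

## 3 An Application to Cross-Sectional Inference

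Let a parameter $\vartheta$ have prior $\Pi$. Suppose the drift depends measurably on $\vartheta$ and satisfies assumption 2.1 with a common $\kappa$. We observe $N$ independent draws $Y_1,\dots,Y_N$ from the stationary density of (2).

Approximate the likelihood by $\prod_i\hat f_{\vartheta,i}(Y_i)$, using independent runs of algorithm 1 with accuracy $\epsilon/(2N)$. Let $\hat\Pi$ be the resulting posterior.

**Corollary 3.1.** *For $\epsilon\le1/2$, each likelihood evaluation costs at most $\exp(C\log^2(dN/\epsilon))$ operations. When $\vartheta$ is drawn from the prior, the expected total variation distance between $\hat\Pi$ and the exact posterior is at most $\epsilon$.*

The cost bound covers the likelihood only. Integration over $\vartheta$ is a separate task.

## 4 Computing Conditional Expectations

Algorithm 1 needs expectations over histories with a given endpoint. Let $\mu_t(\cdot\mid x)$ be the conditional law of the past given $X_t=x$. Let $K_u$ be the semigroup of the Langevin process

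$$dw=\nabla_w\log\pi_t(w,x)\,du+\sqrt2\,dB,$$

which holds $x$ fixed and is reversible for $\mu_t(\cdot\mid x)$.

**Theorem 4.1.** *Let assumption 2.1 hold, let $h\le(2d)^{-C_0}$, and take $n$ and $T$ as in section 2.2. Then*

$$\mathbb E\,\big\|K_T(W_n,\cdot)-\mu_n(\cdot\mid X_n)\big\|_{TV}\le h^{1/10}.$$

The expectation is over the simulated history $W_n$. Nothing is claimed about worst-case endpoints or starting histories.

The idea of the proof is as follows. Suppose the histories ending at $x$ split into regions between which the sampler cannot travel. Each region has its own score, the gradient in $x$ of its log mass. Let $v$ be the variance of these scores. The information that the region carries about the latest step of the economy is at most about $hv$.

We follow two copies of the history along one realization of the economy and apply the sampler to each after every period. Their mutual information obeys an exact balance equation. We combine it with an integration by parts that expresses time invariance. The conclusion is that the scores of the two copies must disagree by a fixed fraction of $v$.

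Such disagreement can only come from regions that the sampler is just able to leave. Multiplying the running time by a polynomial therefore removes a fixed fraction of $v$. Logarithmically many repetitions remove almost all of it.

## 5 Environments with Long Periods

Short periods cannot simply be dropped from theorem 2.1, given the following hypothesis. Generators of this kind are widely conjectured to exist (Goldreich, 2000; Applebaum, Ishai and Kushilevitz, 2008).

**Assumption 5.1.** There are a constant $D$ and maps $G\colon\{\pm1\}^p\to\{\pm1\}^{2p}$, one for each $p$, with two properties. First, each output depends on at most $D$ inputs, and each input affects at most $D$ outputs. Second, no algorithm that knows $G$ and uses $\exp(\operatorname{polylog}p)$ operations distinguishes the image of a uniform input from a uniform string with advantage $1/2$ for all large $p$.

**Proposition 5.1.** *Let assumption 5.1 hold and let $h=1/4$. For some $\kappa$, no estimator of cost $\exp(\operatorname{polylog}d)$ achieves $\mathbb E\|\hat f-f_h^*\|_{L_1}\le1/10$ for all drifts of the form (3) that satisfy assumption 2.1.*

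Embedding a local generator in a Lipschitz map is an idea of Chen et al. (2022). The same drifts are covered by theorem 2.1 once the period is short.

## 6 Conclusion

For smooth contractive diffusions with full-rank additive shocks, stationary densities can be computed in $L_1$ at quasi-polynomial cost, with no appeal to detailed balance. We do not know whether the cost can be made polynomial. The extension to deficient stochastic rank is also open.

## 7 Technical Appendix

### 7.1 Preliminaries

Constants $C,c>0$ depend only on $\kappa$ and on the order of any moment involved. We write $\mathcal O(a)$ for a quantity bounded by $(dL)^Ca$. The constant $C_0$ is chosen last, so that $\mathcal O(h^a)\le h^{a'}$ for each of the finitely many pairs $a'<a$ used below.

Put $t_0:=\lceil L/h\rceil$ and $\xi_0:=X_0$. Note that $n=\mathcal O(1/h)$. The symbol $\|\cdot\|_p$ denotes the $L_p$ norm of a random vector, and $I$ denotes mutual information.

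We use two standard inequalities. Suppose $U$ has conditional density $p$ given $(Y,Y')$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) gives, for any function $\mathsf c$ and any $\sigma>0$,

$$I(U;Y\mid Y')\le\frac{\sigma^2}2\,\mathbb E\Big|\nabla_u\log p+\frac{U-\mathsf c(Y')}{\sigma^2}\Big|^2.\tag{4}$$

Relative entropy dominates squared Hellinger distance, so Cauchy–Schwarz gives

$$|\mathbb E_{\mathbb Q}G-\mathbb E_{\mathbb P}G|\le\mathrm{KL}(\mathbb P\|\mathbb Q)^{1/2}\big(\|G\|_{L_2(\mathbb P)}+\|G\|_{L_2(\mathbb Q)}\big).\tag{5}$$

Contraction implies $\|\partial X_t/\partial X_r\|\le\kappa(1-h)^{t-r}$ and $\mathbb E|X_t|^2\le Cd$. Hence $X_t$ is a $C$-Lipschitz function of the shocks, and $W_t$ is $Ch^{-1/2}$-Lipschitz. In particular $|X_t|$ has Gaussian tails beyond $C\sqrt d$.

Define

$$Z_t:=\sum_{r=0}^t(1-h)^{t-r}\nabla_{x_r}\log\pi_t(W_t).$$

Direct differentiation gives

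$$Z_t=-(1-h)^tX_0-h^{-1/2}\sum_{r=1}^t(1-h)^{t-r}\big(I-(1-h)\nabla m(X_{r-1})\big)^\top\xi_r.$$

The matrices in the sum have norm at most $Ch$, so Burkholder's inequality gives $\|Z_t\|_p\le C\sqrt d$. Integration by parts gives $\mathbb E[Z_t\mid X_t]=s_t(X_t)$, where $s_t:=\nabla\log f_t$. Set

$$R_t:=Z_t-s_t(X_t),\qquad v_t(S):=\|K_SR_t\|_2^2,\qquad\Lambda(t,S):=h\sum_{r=t}^{n-1}v_r(S).$$

The function $v_t$ is nonincreasing and bounded by $Cd$. Since $K_S$ is Markov and preserves $\pi_t$, we also have $\|K_SR_t\|_p\le C\sqrt d$.

Let $a_t:=\mathbb E|s_t(X_t)-s_{t+1}(X_{t+1})|^2$. Testing against smooth functions of $X_{t+1}$ shows that

$$s_{t+1}(X_{t+1})=\mathbb E\big[s_t(X_t)+\sqrt h\,\nabla b(X_t)^\top\xi_{t+1}\mid X_{t+1}\big].$$

By orthogonality, $a_t\le2\|s_t(X_t)\|_2^2-2\|s_{t+1}(X_{t+1})\|_2^2+Chd$. Therefore

$$\sum_{t<n}a_t=\mathcal O(1).\tag{6}$$

### 7.2 Time Invariance

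**Lemma 7.1.** *For $t_0\le t\le n$ there are functions $\Omega,\Gamma,e$ of $W_t$ with $\|\Omega\|\le\kappa^3$, $\|\Gamma\|\le Ch^{-3/2}$ and $\|e\|_2=\mathcal O(h^{1/2})$ such that*

$$\mathbb E\big[g\,(b(X_t)-\tfrac12Z_t+e)\cdot\nabla\ell(X_t)\big]=\mathbb E\big[(\nabla_xg^\top\Omega+\nabla_wg^\top\Gamma)\nabla\ell(X_t)\big].\tag{7}$$

*This holds for all $g(w,x)$ and $\ell(x)$ that are locally in $H^1$ and make $\{|g|(1+|W_t|+|e|)+|\nabla g|\}|\nabla\ell|$ integrable.*

*Proof.* By truncation and mollification we may take $g$ and $\ell$ smooth, with $g$ compactly supported. Write $\partial_r$ for the gradient in $\xi_r$, and consider the infinitesimal rotation

$$\mathcal R:=\frac1{2h}\sum_{r=1}^{t-1}(\xi_{r+1}\cdot\partial_r-\xi_r\cdot\partial_{r+1}).$$

In Gaussian integration by parts the second derivatives of $\ell(X_t)$ cancel, leaving

$$\mathbb E[g\,\mathcal R\ell(X_t)]=\frac1{2h}\sum_{r=1}^{t-1}\mathbb E[\partial_{r+1}g\cdot\partial_r\ell-\partial_rg\cdot\partial_{r+1}\ell].$$

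Let $J_r:=\partial X_t/\partial X_r$. By the chain rule, the right side has the form in (7), with $\|\Gamma\|\le Ch^{-3/2}$ and

$$\Omega=\frac12\sum_{r=1}^{t-1}(J_{r+1}J_r^\top-J_rJ_{r+1}^\top)=\frac h2\sum_{r=1}^{t-1}J_{r+1}(\nabla b^\top-\nabla b)(X_r)J_{r+1}^\top.$$

Summing a geometric series gives $\|\Omega\|\le\kappa^3$.

To compute $\mathcal RX_t$, temporarily set $\xi_{t+1}=0$. Let $\Delta_r:=X_r-X_{r-1}$ and $Y_r:=X_{r+1}-X_{r-1}$. For $2\le r\le t$,

$$Y_r=\nabla m(X_{r-1})Y_{r-1}+\sqrt h(\xi_{r+1}-\xi_{r-1})+h\varepsilon_r,$$

where $\varepsilon_r:=b(X_r)-b(X_{r-2})-\nabla b(X_{r-1})Y_{r-1}$. Multiplying by $J_r$ and summing yields

$$2h\,\mathcal RX_t=Y_t-J_1(Y_1-\sqrt h\xi_2)-h\sum_{r=2}^tJ_r\varepsilon_r.$$

Taylor's theorem gives

$$\varepsilon_r=\tfrac12\nabla^2b(X_{r-1})[\Delta_r^{\otimes2}-\Delta_{r-1}^{\otimes2}]+\mathcal O(|\Delta_r|^3+|\Delta_{r-1}|^3).$$

The tensor $J_r\nabla^2b(X_{r-1})$ changes by $\mathcal O(h+|\Delta_r|)$ between $r$ and $r+1$, and $\|\Delta_r\|_p=\mathcal O(h^{1/2})$. Summation by parts therefore gives $\|\sum_rJ_r\varepsilon_r\|_2=\mathcal O(h^{1/2})$.

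Moreover $\|J_1\|\le Ch$ because $t\ge t_0$, and $Y_t=hb(X_t)+hb(X_{t-1})+\sqrt h\xi_t$. Since $\nabla_x\log\pi_t=-\xi_t/\sqrt h$, we obtain

$$\mathcal RX_t=b(X_t)-\tfrac12\nabla_x\log\pi_t+e,\qquad\|e\|_2=\mathcal O(h^{1/2}).$$

Finally, $Z_t-\nabla_x\log\pi_t$ is a constant matrix of norm at most $h^{-1/2}$ applied to $\nabla_w\log\pi_t$. Integrating by parts in $w$ absorbs this difference into $\Gamma$. ∎

### 7.3 Slow Signals

A *signal* about $W_t$ is a random element $Y$ drawn from a density $k(\cdot\mid W_t)$, with $\sqrt k$ weakly differentiable in $w$. The dominating measure may depend on the endpoint. For $S\ge1$, call the signal *$S$-slow* if

$$\mathbb E|\nabla_w\log k(Y\mid W_t)|^2\le h^6/S.$$

**Lemma 7.2.** *Let $S\ge1$, and let all dates be at most $n$.*

*(a) A draw from $K_u(W_t,\cdot)$ is $S$-slow whenever $u\ge h^{-9}S$.*

*(b) Let $Y$ be an $S$-slow signal about $W_{t+1}$, and put $\rho(x;x',y):=\mathbb E[k(y\mid W_t,x')\mid X_t=x]$. Evaluated at $(X_t;X_{t+1},Y)$,*

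$$\big\|\nabla_x\log\rho-\mathbb E[K_SR_t\mid X_t,X_{t+1},Y]\big\|_2\le C\sqrt d\,h.\tag{8}$$

*Moreover,*

$$I(X_t;Y\mid X_{t+1})\le hv_t(S)+Ch(a_t+hd).\tag{9}$$

*(c) If $t\ge t_0$ and $Y$ is an $S$-slow signal about $W_t$, then*

$$I(W_t;Y\mid X_t)\le h\sum_{r=t-t_0}^{t-1}v_r(S)+\mathcal O(h).$$

*Proof of (a).* Let $w_u$ be the stationary Langevin process. Let $\iota(u)$ be the Fisher information in the definition of slowness, computed for $Y=w_u$. It is nonincreasing in $u$ by data processing.

The transition density relative to $\mu_t$ is symmetric, so $\iota(u)$ is also the rate of entropy dissipation. Hence $(u-1)\iota(u)\le I(w_0;w_1\mid X_t)$.

Compare the law of $w_1$ given $w_0$ with $N(w_0,2I)$, whose density is at most one. Girsanov's theorem gives

$$I(w_0;w_1\mid X_t)\le\tfrac14\mathbb E|\nabla_w\log\pi_t|^2-\mathbb E\log\mu_t(w_0\mid X_t)\le\mathcal O(h^{-2}).$$

For the last term we used the Gaussian upper bound on entropy. Thus $\iota(u)\le h^{-3}/u$.

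*Proof of (b).* Let $-\mathcal L$ generate $K_u$ at date $t$, and let $F:=\int_0^SK_uR_t\,du$. Then $R_t-K_SR_t=\mathcal LF$, and the spectral theorem gives $\mathbb E|\nabla_wF|^2\le S\|R_t\|_2^2$.

Take any vector-valued function $\phi(X_t,X_{t+1},Y)$ with $|\phi|\le1$. The function $g:=\mathbb E[\phi\mid W_t]$ satisfies $\mathbb E|\nabla_wg|^2\le h^6/S$. Therefore

$$\mathbb E[\mathcal LF\cdot\phi]=\mathbb E\langle\nabla_wF,\nabla_wg\rangle\le h^3\|R_t\|_2.$$

So $\mathbb E[R_t-K_SR_t\mid X_t,X_{t+1},Y]$ has $L_1$ norm at most $C\sqrt d\,h^3$. Its $L_4$ norm is at most $C\sqrt d$. By interpolation, its $L_2$ norm is at most $C\sqrt d\,h$.

Differentiating $f_t\rho=\int k\,\pi_t\,dw$ along the translation that defines $Z_t$ gives

$$\nabla_x\log\rho=\mathbb E\Big[R_t+\sum_{r\le t}(1-h)^{t-r}\nabla_{x_r}\log k\;\Big|\;X_t,X_{t+1},Y\Big].$$

The sum has $L_2$ norm at most $h^{5/2}$. This proves (8).

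The conditional density of $X_t$ given $(X_{t+1},Y)$ is proportional to $f_t(x)q(x'\mid x)\rho$. Apply (4) with $\sigma^2=h$ and $\mathsf c(x')=x'+h(s_{t+1}(x')-b(x'))$. The vector inside the expectation is

$$\nabla_x\log\rho+[s_t(X_t)-s_{t+1}(X_{t+1})]+[b(X_{t+1})-b(X_t)]+\sqrt h\,\nabla b(X_t)^\top\xi_{t+1}.$$

Together with (8), this gives (9).

*Proof of (c).* Put $r:=t-t_0$ and $\zeta:=(\xi_{r+1},\dots,\xi_{t-1})$. Since $\zeta$ is a function of $X_r,\dots,X_{t-1}$, the chain rule gives

$$I(W_t;Y\mid X_t)\le\sum_{j=r}^{t-1}I(X_j;Y\mid X_{j+1},\dots,X_t)+I(\xi_0,\dots,\xi_r;Y\mid\zeta,X_t).$$

For each $j$, the vector $(X_{j+2},\dots,X_t,Y)$ is an $S$-slow signal about $W_{j+1}$. So (9) and (6) bound the sum.

For the last term, the conditional density of $(\xi_0,\dots,\xi_r)$ given $(\zeta,X_t,Y)$ is proportional to a standard normal density times $q(X_t\mid X_{t-1})k(Y\mid W_t)$. By (4), the term is at most $Cdh^{-1}(1-h)^{2t_0}+Ch^{5}=\mathcal O(h)$. ∎

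### 7.4 Proof of Theorem 4.1

**Lemma 7.3.** *If $S\ge1$, $t_*\ge0$ and $t_*+t_0<n$, then*

$$\Lambda(t_*+t_0,\,h^{-13}S)\le(1-c)\Lambda(t_*,S)+\mathcal O(h^{1/4}).$$

*Proof.* Put $t_1:=t_*+t_0$, $u:=h^{-9}S$ and $S':=h^{-13}S$. Sums over $t$ run from $t_1$ to $n-1$.

*Step 1: Two copies of the history.* Let $U_{t_1}$ and $\tilde U_{t_1}$ be independent draws from $K_u(W_{t_1},\cdot)$. At each later date, append the true new state to both histories and then apply $K_u$ to each independently. Each copy has density $\pi_t$ and ends at $X_t$.

Let $\beta_t$ be the density of the pair, given $X_t$, relative to $\mu_t\otimes\mu_t$. Put

$$\mathcal I_t:=\mathbb E\log\beta_t=I(U_t;\tilde U_t\mid X_t).$$

By data processing and lemma 7.2, these numbers are finite and $\mathcal I_{t_1}\le\Lambda(t_*,S)+\mathcal O(h)$.

Fix $t$, and abbreviate $x=X_t$, $x'=X_{t+1}$ and $\xi=\xi_{t+1}$. Write $U,\tilde U$ for the copies at date $t$, and $V,\tilde V$ for those at date $t+1$. Let $\mathbb P$ be their joint law. Let $k(V\mid U,x')$ be the density of $V$ relative to $\mu_{t+1}(\cdot\mid x')$.

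Write $\rho$ and $\tilde\rho$ for the function in lemma 7.2(b), evaluated at $V$ and $\tilde V$ respectively. Then

$$i_t:=I(X_t;V\mid X_{t+1})=\mathbb E\log\rho=\mathbb E\log\tilde\rho.$$

Define a second law $\mathbb Q$ as follows. Draw $(U,V)$ as under $\mathbb P$. Draw $\tilde V$ from its $\mathbb P$-law given $V$. Then draw $\tilde U$ from its $\mathbb P$-law given $(x,\tilde V)$. Bayes' rule gives $d\mathbb P/d\mathbb Q=\beta_t\tilde\rho/\beta_{t+1}$, so

$$D_t:=\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathcal I_t-\mathcal I_{t+1}+i_t.$$

Telescoping and using (9) and (6), we get

$$\sum_t(D_t+i_t)\le3\Lambda(t_*,S)+\mathcal O(h)=\mathcal O(1).\tag{10}$$

*Step 2: The copies agree on slower variables.* Put

$$\bar R:=K_SR_t,\qquad A:=K_{S'}R_t,\qquad\delta_t:=\|\bar R(U)-\bar R(\tilde U)\|_2.$$

The spectral theorem gives $\mathbb E|\nabla_wA|^2\le Cd/S'$ and $\|\bar R-A\|_2^2\le v_t(S)-v_t(S')$.

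Pass from the true history $W_t$ to $U$ by switching on the applications of $K_u$ one date at a time. The application at date $r$ acts on $(X_0,\dots,X_{r-1})$, independently of the later states given $X_r$. For a stationary Langevin process,

$$\mathbb E|g(w_u)-g(w_0)|^2\le2u\,\mathbb E|\nabla g|^2.$$

Each switch therefore changes $A$ by at most $C(du/S')^{1/2}$ in $L_2$. There are at most $n$ switches, and the same argument applies to $\tilde U$. Hence $\|A(U)-A(\tilde U)\|_2=\mathcal O(h)$, and

$$\delta_t^2\le8\big(v_t(S)-v_t(S')\big)+\mathcal O(h^2).\tag{11}$$

*Step 3: Applying time invariance.* Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[1/2,2]$ and supported in $[1/4,4]$. Put $\bar\chi:=\chi(\rho)\chi(\tilde\rho)$. We record two facts.

First, $\rho$ is the density of $(x,V)$ given $x'$ relative to the product of its marginals. Outside $[1/2,2]$ we have $\rho\log\rho-\rho+1\ge c\rho$. Therefore

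$$\mathbb P\{\rho\notin[1/2,2]\}\le Ci_t,\tag{12}$$

and the same holds for $\tilde\rho$.

Second, under $\mathbb Q$ the triple $(x,V,\tilde V)$ has density $\rho$ relative to the law that draws $(V,\tilde V)$ as under $\mathbb P$ and then draws $x$ given $x'$ alone. Consequently,

$$\text{on }\{\rho\le4,\ \tilde\rho\ge1/4\},\text{ the }\mathbb Q\text{-law of }(\tilde U,\tilde V)\text{ is at most 16 times its }\mathbb P\text{-law.}\tag{13}$$

For fixed $(V,\tilde V)$, apply (7) with

$$g(U)=q(x'\mid x)\,k(V\mid U,x')\,\chi(\rho),\qquad\nabla\ell(x)=\chi(\tilde\rho)\nabla_x\log\tilde\rho.$$

The second expression is a gradient because $\tilde\rho$ depends on $U$ only through $x$. Now integrate against $\beta_{t+1}\,\mu_{t+1}(dV\mid x')\,\mu_{t+1}(d\tilde V\mid x')\,dx'$. This turns both sides into $\mathbb Q$-expectations.

By (8) and (13), $\nabla\ell$ has $L_2(\mathbb Q)$ norm $\mathcal O(1)$ on $\{\rho\le4\}$. Cauchy–Schwarz then gives the following bounds, which also verify the integrability condition of lemma 7.1 for almost every $(V,\tilde V)$.

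* The term containing $e$ is $\mathcal O(h^{1/2})$.
* The terms in which a derivative falls on $k$ are $\mathcal O(h^{3/2})$. Indeed, $V$ is a slow signal about $(U,x')$, and every coordinate of $U$, including $x$, belongs to the past of that history.
* The term in which a derivative falls on $\chi(\rho)$ is $\mathcal O(i_t^{1/4}+h)$. This follows from (8), (12) and the fourth moment of $\bar R$.

The remaining derivative falls on $q$ and gives $\nabla_x\log q=h^{-1/2}\nabla m(x)^\top\xi$.

By (8) and (13), we may replace $\nabla_x\log\tilde\rho$ on both sides by $\mathbb E_{\mathbb P}[\bar R(\tilde U)\mid x,\tilde V]$, at a cost of $\mathcal O(h^{1/2})$. By the definition of $\mathbb Q$, we may then replace this conditional expectation by $\bar R(\tilde U)$. With $\Theta:=\nabla m(x)\Omega(U)$, which has norm at most $C$, we arrive at

$$\mathbb E_{\mathbb Q}\big[\bar\chi\,(b(x)-\tfrac12Z_t(U))\cdot\bar R(\tilde U)\big]=h^{-1/2}\,\mathbb E_{\mathbb Q}\big[\bar\chi\,\xi^\top\Theta\bar R(\tilde U)\big]+\mathcal O(h^{1/2}+i_t^{1/4}).\tag{14}$$

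*Step 4: The two sides of (14).* By (13), both integrands have fourth moments of size $\mathcal O(1)$ under $\mathbb P$ and under $\mathbb Q$.

On the left, use (5) to pass to $\mathbb P$ and (12) to remove $\bar\chi$. The error is $\mathcal O((D_t+i_t)^{1/2})$. Since $\mathbb E[\bar R(\tilde U)\mid x]=0$, what remains is $-\frac12\mathbb E[R_t(U)\cdot\bar R(\tilde U)]$.

The last operation applied to $U$ was an independent use of $K_u$, and $\|K_u(I-K_S)\|\le S/u=h^9$. We may therefore replace $R_t(U)$ by $\bar R(U)$ with error $\mathcal O(h^9)$. Hence the left side of (14) equals

$$-\tfrac12\big(v_t(S)-\tfrac12\delta_t^2\big)+\mathcal O\big((D_t+i_t)^{1/2}+h^9\big).$$

On the right, $\xi$ is independent of $U$ under $\mathbb Q$. The expectation thus equals $\mathbb E_{\mathbb Q}G$, where

$$G:=\xi^\top\Theta\big(\bar\chi\bar R(\tilde U)-\bar R(U)\big).$$

Under $\mathbb P$, the shock $\xi$ is independent of both copies. So $\xi^\top\Theta(\bar R(\tilde U)-\bar R(U))$ has mean zero and $L_2$ norm at most $C\delta_t$. **This constant does not depend on $d$.** By (12) and Hölder's inequality,

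$$|\mathbb E_{\mathbb P}G|=\mathcal O(i_t^{3/4}),\qquad\|G\|_{L_2(\mathbb P)}\le C\delta_t+\mathcal O(i_t^{1/4}).$$

Applying (5) to $G^2$ gives $\|G\|_{L_2(\mathbb Q)}\le\|G\|_{L_2(\mathbb P)}+\mathcal O(D_t^{1/4})$. Applying it to $G$ then gives

$$|\mathbb E_{\mathbb Q}G|\le CD_t^{1/2}\delta_t+\mathcal O\big((D_t+i_t)^{3/4}\big).$$

Combining the two sides,

$$v_t(S)\le\tfrac12\delta_t^2+C(D_t/h)^{1/2}\delta_t+\mathcal O\big(h^{1/2}+(D_t+i_t)^{1/4}+h^{-1/2}(D_t+i_t)^{3/4}\big).\tag{15}$$

*Step 5: Summation.* Multiply (15) by $h$ and sum over $t$. By (10) and Hölder's inequality, the error terms total $\mathcal O(h^{1/4})$.

Write $\Lambda:=\Lambda(t_*,S)$ and $\Lambda':=\Lambda(t_1,S')$, so that $\Lambda'\le\Lambda(t_1,S)\le\Lambda$. Using (10) and then (11),

$$\Lambda'\le\tfrac16\sum_tD_t+Ch\sum_t\delta_t^2+\mathcal O(h^{1/4})\le\tfrac12\Lambda+C(\Lambda-\Lambda')+\mathcal O(h^{1/4}).$$

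Rearranging proves the lemma. ∎

*Proof of theorem 4.1.* We have $\Lambda(0,1)\le CdL^3$. Apply lemma 7.3 a total of $j=\lceil CL\rceil$ times, which is possible because $(j+1)t_0\le n$. The result is

$$\Lambda(jt_0,h^{-13j})=\mathcal O(h^{1/4}).$$

Choose $C_1$ so that $T\ge h^{-13j-9}$. By lemma 7.2(a) and (c), a draw $Y$ from $K_T(W_n,\cdot)$ satisfies

$$I(W_n;Y\mid X_n)=\mathcal O(h^{1/4})\le h^{1/5}.$$

Pinsker's inequality finishes the proof. ∎

### 7.5 Proof of Theorem 2.1

The route has $J\le h^{-4\gamma}$ stages. Each stage uses $MT^4$ Metropolis steps of cost polynomial in $n$ and $d$. This gives the cost bound.

*Step 1: Unbiasedness.* Condition on the route. Moves preserve their target, and translations preserve Lebesgue measure. By downward induction, whenever the current history ends at $y_j$,

$$\mathbb E[\hat f\,g(W)]=\int g(w,y_j)\,\pi_n^{\theta_j}(w,y_j)\,dw$$

for all bounded $g$. Taking $j=0$ and $g=1$ gives $\mathbb E\hat f(y)=f_n(y)$. It follows that

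$$\mathbb E\|\hat f-f_n\|_{L_1}=2\,\mathbb E\big(1-\hat f(y)/f_n(y)\big)_+,\qquad y\sim f_n.\tag{16}$$

*Step 2: A move approximates $K_T$.* Let $\psi:=\log\pi_n^\theta$ and $\eta:=T^{-3}$. The first three derivatives of $\psi$ are bounded by $h^{-C}(1+|W|)$.

Start from $W\sim\pi_n^\theta$. Girsanov's theorem bounds the relative entropy between the Langevin process and its Euler scheme on $[0,T]$ by $T\eta h^{-C}$. The log acceptance ratio for a step from $w$ to $w'$ is

$$\psi(w')-\psi(w)-\tfrac12(w'-w)\cdot(\nabla\psi(w)+\nabla\psi(w'))+\tfrac\eta4\big(|\nabla\psi(w)|^2-|\nabla\psi(w')|^2\big).$$

Along the stationary Langevin process, its mean absolute value is at most $\eta^{3/2}h^{-C}$. Summing over $T^4$ steps shows that a move differs from $K_T$ by at most $T^{-1/2}h^{-C}\le h$ in expected total variation. Theorem 4.1 therefore holds for moves, for every $\theta$, with bound $2h^{1/10}$.

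*Step 3: Neighboring targets overlap.* We claim that, outside an event of $\pi_n^\theta$-probability $h$,

$$\big|\log\pi_n^{\theta'}(\mathsf T_vW)-\log\pi_n^\theta(W)\big|\le1\quad\text{whenever }|v|\le h^\gamma\text{ and }|\theta'-\theta|\le h^\gamma.\tag{17}$$

For fixed $(v,\theta')$, the difference equals $-\sum_r\alpha_r\cdot\xi_r-\frac12\sum_r|\alpha_r|^2$. Here $\alpha_r$ is the change in the implied shock, and it is determined by the states before date $r$.

With probability at least $1-h^2$, all $|X_r|$ and $|\xi_r|$ are at most $dL$. On that event,

$$\sum_r|\alpha_r|^2=\mathcal O(h^{2\gamma})\le h^{3\gamma/2},$$

and the difference is $h^{-C}$-Lipschitz in $(v,\theta')$. The exponential martingale inequality bounds the probability that this event occurs and $|\sum_r\alpha_r\cdot\xi_r|>1/2$ by $2\exp(-h^{-3\gamma/2}/8)$. A union bound over a net of $h^{-Cd}$ points proves (17).

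*Step 4: Accumulating errors.* Let $y\sim f_n$. Coupling two paths by common shocks, and then using the last Gaussian step, gives

$$\|f_t-f_h^*\|_{L_1}\le C\sqrt{d/h}\,(1-h)^t.\tag{18}$$

So each $y_j$ on the first leg has a law within $h$ of $f_n$. On the second leg, $y_j$ has exactly the density $f_n^{\theta_j}$.

With probability at least $1-h$, consecutive points of the route are within $h^\gamma$ of each other. Indeed, by Gaussian tails and contraction, the increments are $\mathcal O(h^{3\gamma/2})$ on the first leg, $\mathcal O((1-h)^n)$ at the junction, and $\mathcal O(h^{2\gamma})$ on the second leg. We work on this event.

Consider stage $j$, and suppose that the incoming history is an exact conditional draw. By step 2, the histories $W^1,\dots,W^M$ can be coupled with independent conditional draws, with average failure probability at most $CMh^{1/10}$.

Let $\mu$ be the current conditional law. Let $\mu'$ be the next one, pulled back by the translation. With $\varrho_j:=f_n^{\theta_{j-1}}(y_{j-1})/f_n^{\theta_j}(y_j)$, we have $\omega/\varrho_j=d\mu'/d\mu$.

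Let $p$ and $p'$ be the masses that $\mu$ and $\mu'$ assign to $\{|\log\omega|>1\}$. Applying (17) at both ends of the stage gives $\mathbb E(p+p')\le Ch$. When $p\le1/2$, we have $\varrho_j\ge1/(2e)$, so $d\mu'/d\mu\le2e^2$ off that set. For independent draws, $r_j:=(M\varrho_j)^{-1}\sum_i\omega_i$ therefore satisfies

$$\mathbb E[\,|r_j-1|\mid\text{route}\,]\le CM^{-1/2}+2p'.$$

The resampled history has exactly the next conditional law once it is weighted by $r_j$. Its unweighted law is thus within the same bound of that law in total variation. This restores the hypothesis for the next stage.

Finally, $\hat f(y)/f_n(y)=\prod_jr_j$, and $(1-\prod_jr_j)_+\le\sum_j|r_j-1|$. Adding all coupling errors, we find that (16) is at most

$$CJ\big(Mh^{1/10}+M^{-1/2}+h\big)\le Ch^{2\gamma}.$$

*Step 5: Stationary limits.* By (18), $f_n$ is within $h$ of $f_h^*$.

Girsanov's theorem bounds the relative entropy between (1) and (2), run from $N(0,I)$ for time $nh$, by $\mathcal O(h)$. The diffusion at time $nh$ is within $C\sqrt d\,e^{-nh}$ of $f^*$ in $L_1$. To see this, couple it with a stationary copy by common shocks and close the remaining gap during the last unit of time, again using Girsanov's theorem. Hence $\|f_n-f^*\|_{L_1}=\mathcal O(h^{1/2})$.

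Both errors in the theorem are now at most $h^\gamma$. The last assertion follows on taking $h=\min\{(2d)^{-C_0},\epsilon^{200}\}$. ∎

### 7.6 Remaining Proofs

*Proof of corollary 3.1.* By independence, for each $\vartheta$ the expected $L_1$ distance between the approximate and exact likelihoods is at most $(1+\epsilon/(2N))^N-1\le\epsilon$.

For nonnegative functions $p,\hat p$ in $L_1(\Pi)$, the total variation distance between their normalizations is at most $\|p-\hat p\|/\|p\|$. Apply this to the two likelihoods and integrate against the marginal density of the data, which is $\|p\|$. The cost bound follows from theorem 2.1. ∎

*Proof of proposition 5.1.* Let $z\in\mathbb R^p$ and $k\in\mathbb R^{2p}$. Let $\varpi$ be smooth, even and $[0,1]$-valued, equal to zero near the origin and to one outside $[-1,1]$. Define

$$\sigma_e(z):=A\,a_e(z)\,G_e(\operatorname{sign}z),\qquad a_e(z):=\prod_i\varpi(z_i/\eta),$$

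where the product runs over the inputs of output $e$. For constants $A$ and $\eta$, the drift (3) satisfies assumption 2.1 with $\kappa$ independent of $p$.

For $u\in\{\pm1\}^{2p}$, put $x(u):=(z,\,A\,a(z')\odot u+z'')$. Here $z,z',z''$ are independent with $N(0,1/4)$ coordinates, and $\odot$ is the coordinatewise product. The signs and magnitudes of $z'$ are independent. So with $h=1/4$, the vector $x(u)$ has density $f_h^*$ when $u$ is an output of the generator.

Let $g$ be the density of $x(u)$ for uniform $u$. Let $g_1$ be the product density obtained on replacing $a$ by one. Put $\mathsf v:=(\pi e/2)^{3p/2}$.

Choose $A$ so large that the entropy of $g_1$ exceeds $\log(2^{1.8p}\mathsf v)$. By Cramér's theorem, every set of volume at most $2^{1.5p}\mathsf v$ then has $g_1$-probability at most $e^{-cp}$ for large $p$.

Next choose $\eta$ so that $\mathbb E|A(a-1)|^2\le\delta p$, with $\delta$ small. Then $\mathrm{KL}(g\|g_1)\le2\delta p$. Every such set therefore has $g$-probability at most $(2\delta p+\log2)/(cp)\le0.1$.

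Suppose that an estimator as in the proposition exists. Accept $u$ if $\hat f(x(u))\ge2^{-1.3p}/\mathsf v$. The acceptance region has expected volume at most $1.1\cdot2^{1.3p}\mathsf v$. A uniform $u$ is thus accepted with probability at most $0.11$ for large $p$.

For a generated $u$, the point $x(u)$ lies with probability at least $0.98$ in a fixed union of $2^p$ balls, of total volume at most $2^{1.1p}\mathsf v$. Hence $f_h^*(x(u))\ge2^{-1.2p}/\mathsf v$ with probability at least $0.97$. Moreover, $\hat f\ge f_h^*/2$ at that point with probability at least $0.8$. So $u$ is accepted with probability at least $0.77$, contradicting assumption 5.1. ∎
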